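# Compressing the Visit Counter: Complete Barrier Certificates and Fast Verification for Constrained Occupation Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a stochastic discrete-time system visits a target at least $k$ times by time $N$, before it becomes unsafe. The system may have a finite set of inputs, and the bounds must hold for every policy. Multiplicative barriers need no visit counter but can be vacuous. Dynamic programming is exact but stores $k(N+2-k)$ numbers per state. We show that one of the two counters behind this product can always be compressed to polylogarithmic size. For every measurable system we construct upper and lower barriers that are piecewise polynomial in the counter and have additive error at most $\varepsilon$. They use $O(\varepsilon^{-1}\log^3(2k/\varepsilon))$ real coefficients per state if $N=\infty$, and $O(m\varepsilon^{-1}\log^4(2N/\varepsilon))$ bits per state if $N<\infty$, where $m=\min\{k,N+2-k\}$. For fixed $\varepsilon<1/2$, every sound and complete local proof rule with finite labels needs $\Omega(m)$ bits. For finite-state systems and finite $N$, we give a randomized approximation algorithm whose running time is $m$ times a polynomial in the system size, $\log N$ and $1/\varepsilon$. We also show that polynomial space suffices when $N,k$ are binary and $1/\varepsilon$ is unary, although the exact problem is EXPTIME-hard.

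## 1 Introduction

Many tasks of an autonomous system are cumulative. A sensor must collect enough measurements, or a vehicle must spend enough time over a site, before anything goes wrong. The relevant quantity is the *constrained occupation time*, the number of visits to a target before the first safety violation. Xue, Wang and Ong [1] introduced barrier certificates for the probability that this number reaches $k$ by time $N$. Their barriers absorb the count into a multiplicative factor, so their conditions do not grow with $k$.

Those conditions are only sufficient, and they can return the bound $1$ when the probability is $1/2$ (Example 1). Adding counters to the state restores exactness, at a cost that is quadratic in $N$ when $k\approx N/2$. This leaves a basic question: how much of the counting must a complete certificate retain? The question is harder when a controller or an adversary chooses inputs, because the Bellman equation is then nonlinear and generating functions no longer separate the counter from the state.

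We answer this question up to logarithmic factors. The value function is monotone in the counter, so it is easy to approximate with few parameters. The difficulty is that the approximation must also be *inductive*, since rounding after each transition incurs an error at each transition. We instead smooth the whole value function once at every dyadic scale. Each smoothed function is a barrier, and so is their minimum. We give the finer scales slightly larger offsets, so that a fine scale attains the minimum only where the value function is steep. Monotonicity allows few such places.

Our contributions are as follows. All errors are additive, and $m=\min\{k,N+2-k\}$.

1. **Complete barriers with a compressed counter** (Theorem 1, Corollary 1). Every measurable system with finitely many inputs has $\varepsilon$-tight upper and lower barriers. For fixed $\varepsilon$, their size per state is polylogarithmic in $k$ at infinite horizon, and $m\operatorname{polylog}N$ at finite horizon. No stability, mixing or noise regularity is assumed.
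2. **A matching lower bound** (Theorem 2). At finite horizon and fixed $\varepsilon<1/2$, the factor $m$ is necessary for every local proof rule with finite labels, even for systems without inputs.
3. **Nearly linear time** (Theorem 3). For finite-state systems and finite $N$, the extremal probabilities can be approximated in expected time $m$ times a polynomial in the system size, $\log N$ and $1/\varepsilon$. For $k\approx N/2$, the dependence on the horizon drops from quadratic to nearly linear, even for time-varying dynamics.
4. **Polynomial space** (Theorem 4). For time-invariant finite-state systems and finite $N$, the approximation can be computed in space polynomial in the system size, $\log N$ and $1/\varepsilon$.

### Related Work

**Barrier Certificates.** Stochastic barrier certificates go back to [3]. Occupation-time barriers were proposed in [1] and carried to continuous time in [2]. Explicit visit counters are used in [4]. Complete certificates are known for reach-avoid properties [5] and $\omega$-regular properties [6]. Applied to a system augmented with counters, these completeness results give one function for each counter valuation. We bound the size of the dependence on the counter.

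**Bounded Properties of Markov Decision Processes.** Hahn and Hartmanns [7] avoid building the unfolded model but still iterate through the values of the bound. Haase and Kiefer [8] study the exact complexity of cost thresholds. Balaji et al. [9] prove that identifying an optimal first action for reachability with a binary horizon is EXPTIME-hard. This is the case $k=1$ of our problem.

The closest approximation technique rounds a monotone value function at every step [10, 11]. It uses on the order of $N/\varepsilon$ levels, and hence time quadratic in $N$, and space exponential in $\log N$. To our knowledge, neither nearly linear time nor polynomial space was known for general $k$ in the presence of inputs.

**Techniques.** We use several known ideas.

- Convexity of a Bellman operator lets one smooth its supersolutions, as in Krylov's error analysis of numerical schemes [12].
- Adaptive dyadic piecewise polynomial approximation goes back to Birman and Solomjak [13].
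- Linear programs over polynomial value functions appear in [14]. We solve ours with the algorithm of Dong, Lee and Ye [15].
- Our binary restart schedule resembles the logarithmic method of Bentley and Saxe [16].
- The lower bound uses the gluing argument for locally checkable proofs [17].

The new ingredient is the combination of all scales into one sparse inductive barrier.

Section 2 states the problem and two tools. Section 3 contains the results and their proofs. Section 4 gives two examples, and Section 5 concludes.

**Notations.** We write $\mathbf 1_A$ for the indicator of $A$. For a function $W(s,c)$ with $c\in\mathbb Z$ and an integer $\ell\ge0$, put
$$W^{[\ell]}(s,c)=\max_{|z|\le \ell}W(s,c+z).$$
A *cell of level $j$* is a set $\{a,\dots,a+2^j-1\}$ with $a\in2^j\mathbb Z$.

## 2 Preliminaries

### 2.1 Problem Formulation

Consider
$$X_{t+1}=f(X_t,u_t,d_t).$$
The state lies in a Euclidean space, $f$ is Borel measurable, the disturbances $d_t$ are i.i.d., and $u_t$ lies in a finite set $\mathcal U$. A policy $\sigma$ chooses $u_t$ from the history of states and inputs, possibly at random.

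Fix Borel sets $\mathcal T\subseteq\mathcal X$, the target and the safe set, and an initial state $X_0\in\mathcal X$. With $\tau$ the first exit time from $\mathcal X$, define
$$N_{\mathcal T}(N)=\sum_{t=0}^N\mathbf 1_{\mathcal T}(X_t)\mathbf 1_{\{t<\tau\}}.$$
For $1\le N\le\infty$ and an integer $1\le k\le N+1$, put
$$\underline p=\inf_\sigma\mathbb P^\sigma(N_{\mathcal T}(N)\ge k),\qquad \overline p=\sup_\sigma\mathbb P^\sigma(N_{\mathcal T}(N)\ge k).$$

**Problem 1.** Given $\varepsilon\in(0,1)$, certify a lower bound in $[\underline p-\varepsilon,\underline p]$ and an upper bound in $[\overline p,\overline p+\varepsilon]$.

For $|\mathcal U|=1$, this is the problem of [1] with a tightness requirement added. Following [1], we freeze the system when it becomes unsafe. We merge all unsafe states into one absorbing state $\bot$, and write $P_u$ for the resulting kernels on $\widetilde{\mathcal X}=\mathcal X\cup\{\bot\}$. A time step is a *visit* if the state is in $\mathcal T$, and a *miss* otherwise.

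### 2.2 Bernstein Coefficients and Sparse Linear Programs

Fix an integer $D\ge1$. The *Bernstein coefficients* on $[\alpha,\beta]$ of a polynomial $q$ of degree at most $2D$ are the coefficients of $q(\alpha+(\beta-\alpha)\xi)$ in the basis $\binom{2D}{l}\xi^l(1-\xi)^{2D-l}$. We write $q\succeq0$ on $[\alpha,\beta]$ if they are all nonnegative. This consists of $2D+1$ linear inequalities. It implies $q\ge0$ on the interval, and it passes to subintervals.

The Bernstein coefficients of a product of $2D$ affine functions are averages of products of their endpoint values. Thus, if the factors take values in $[0,M_1],\dots,[0,M_{2D}]$, the coefficients lie in $[0,M_1\cdots M_{2D}]$.

**Proposition 1 (Dong, Lee and Ye [15, Theorem 1.1]).** *Consider $\min\{w^\top y: Ay=b,\ y^-\le y\le y^+\}$, where $A$ has full row rank and $\nu$ columns. Join two rows when they have nonzero entries in a common column, and suppose a tree decomposition of this graph of width $\tau_0$ is given. Suppose all feasible points have norm at most $R$, and some feasible point is at distance at least $\varrho$ from each of its coordinate bounds. For $0<\theta\le1/2$, a feasible point with objective within $\theta\|w\|_2R$ of the optimum can be found in an expected $\widetilde O(\nu\tau_0^2\log(R/(\theta\varrho)))$ arithmetic operations.*

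## 3 Verification with a Compressed Counter

We first put both horizons and both directions of Problem 1 into one form.

**Definition 1.** A *counter model* consists of a measurable space $S$, Markov kernels $(Q_u)_{u\in\mathcal U}$, a measurable map $r:S\to\{0,1\}$ and a goal $\mathcal G$. Under input $u$, the configuration $(s,c)\in S\times\mathbb Z$ moves to $(s',c-r(s))$, where $s'\sim Q_u(s,\cdot)$. The goal is one of
$$S\times\{c\le0\},\qquad S_0\times\{c\ge1\},$$
where $S_0$ is a measurable set of absorbing states on which $r=0$.

The model is *layered* if $S$ is partitioned into $S_0,\dots,S_m$, with $S_0$ as above, and each step from $S_i$, $i\ge1$, either enters $S_{i-1}$ or stays in $S_i$ and has $r=1$. Every such step lowers $i+c$ by at least one.

The *value* $V(s,c)$ is the supremum over policies of the probability of reaching $\mathcal G$. Define
$$(\mathcal BW)(s,c)=\max_u\int W(s',c-r(s))\,Q_u(s,ds').$$
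The goal is absorbing, so the finite-step values $\mathcal B^t\mathbf 1_{\mathcal G}$ increase to $V$. Hence $V$ is measurable and $V=\mathcal BV$ on all of $S\times\mathbb Z$. For $c\le0$ we have $V=\mathbf 1_{\mathcal G}$.

The operator $\mathcal B$ preserves monotonicity in $c$. Thus $V(s,\cdot)$ is monotone, in a direction determined by the goal. In particular, $V^{[\ell]}$ is a translate of $V$, and it also solves $W=\mathcal BW$.

**Lemma 1.**

*(a) Let $N<\infty$, $m=\min\{k,N+2-k\}$ and $K=\max\{k,N+2-k\}$. There are two layered models on $\widetilde{\mathcal X}\times\{0,\dots,m\}$ whose values at $((X_0,m),K)$ are $\overline p$ and $1-\underline p$.*

*(b) Let $N=\infty$. There is a model on $\widetilde{\mathcal X}$ with value $\overline p$ at $(X_0,k)$. There are also models on $\widetilde{\mathcal X}$, indexed by $\gamma\in(0,1)$, whose values at $(X_0,k)$ decrease to $1-\underline p$ as $\gamma\uparrow1$.*

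*Proof.* (a) We have $N_{\mathcal T}(N)\ge k$ exactly when the $k$-th visit precedes the $(N+2-k)$-th miss. Let $c$ count down the larger of these quotas, and let the layer index count down the smaller. Make layer $0$ absorbing. The two goals of Definition 1 are then the two outcomes of this race.

(b) For the first model take $Q_u=P_u$, $r=\mathbf 1_{\mathcal T}$ and the goal $\{c\le0\}$. For the others, additionally jump to $\bot$ with probability $1-\gamma$ after each miss, and use the goal $\{\bot\}\times\{c\ge1\}$.

Let $L_\gamma$ be one minus the value. Then $L_\gamma(x,c)=\inf_\sigma\mathbb E_x^\sigma[\gamma^M]$, where $M$ counts the misses before the $c$-th visit and is infinite if that visit never occurs. So $L_\gamma$ increases to a limit $L$ with $L(X_0,k)\le\underline p$. For $c\ge1$,
$$L_\gamma(x,c)=\gamma^{1-r(x)}\min_u\int L_\gamma(x',c-r(x))\,P_u(x,dx').$$
Since $\mathcal U$ is finite, $L$ satisfies this equation with $\gamma=1$. Under a policy that picks a minimizer, $L$ is a nonnegative martingale until the counter reaches zero, where it equals one. That policy succeeds with probability at most $L(X_0,k)$, so $\underline p\le L(X_0,k)$. ∎

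### 3.1 Complete Barriers of Polylogarithmic Size

**Definition 2.** A *barrier* is a bounded measurable function $U$ on $S\times\{0,\dots,K\}$ such that
$$U\ge\mathbf 1_{\mathcal G}\quad(0\le c\le K),\qquad U\ge\mathcal BU\quad(1\le c\le K).\tag{1}$$
A *patch* is a pair $(I,q)$ consisting of an integer interval and a polynomial. A set of patches represents $U$ at $s$ if $U(s,c)$ is the minimum of $q(c)$ over the patches with $c\in I$.

The dissipative barriers of [1] without additive drift correspond to the ansatz $U(x,c)=\alpha^cw(x)$ for $c\ge1$. We replace this single exponential by a few patches, which come from the following smoothing operator.

Fix $J\ge1$ and $\eta\in(0,1)$, and put $D=\lceil\log_2(2^J/\eta)\rceil$. For $1\le j\le J$ and $h=2^j$, define the polynomial
$$\rho(z)=\frac{(16h^2-z^2)^D}{Z},\qquad Z=\sum_{|z|\le4h}(16h^2-z^2)^D\ge(16h^2)^D.$$
For a cell $I=\{a,\dots,a+h-1\}$, let $B_I=\{a-3h-1,\dots,a+4h\}$. These are the integers within distance $4h$ of every point of $I$. Put
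$$(\Pi_IW)(s,c)=\sum_{y\in B_I}\rho(c-y)W(s,y).$$
This is a polynomial in $c$ of degree at most $2D$. Let $\Pi_jW$ be the function that equals $\Pi_IW$ on each cell $I$ of level $j$.

For $y\in B_I$, the factorization $Z\rho(z)=(4h-z)^D(4h+z)^D$ gives
$$0\preceq\rho(\cdot-y)\preceq4^D\quad\text{on }[a,a+h-1].\tag{2}$$

**Lemma 2.** *Let $W:S\times\mathbb Z\to[0,1]$ be measurable with $W\ge\mathcal BW$.*

*(a) At integer points, $\min_{|z|\le4h}W(s,c+z)-\eta\le\Pi_jW(s,c)\le W^{[4h]}(s,c)$.*

*(b) At integer points, $\mathcal B\Pi_jW(s,c)\le\Pi_jW(s,c)+\eta\,r(s)$.*

*(c) For every cell $I=\{a,\dots,a+h-1\}$, state $s$ and input $u$,*
$$\Pi_IW(s,c)-\int\Pi_IW(s',c-r(s))\,Q_u(s,ds')+\eta\succeq0\quad\text{on }[a+r(s),a+h-1].$$

*Proof.* Let $\widehat W(s,c)=\sum_{|z|\le4h}\rho(z)W(s,c-z)$. It is a convex combination of translates of $W$, so $\widehat W\ge\mathcal B\widehat W$.

The sum defining $\Pi_jW$ omits $h-1$ of these terms. Each omitted term has $|z|>3h$, and hence $0\le\rho(z)\le(7/16)^D$. Therefore
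$$0\le\widehat W-\Pi_jW\le h2^{-D}\le\eta,$$
which proves (a).

Suppose $r(s)=0$. For each input, the difference
$$\Pi_IW(s,c)-\int\Pi_IW(s',c)\,Q_u(s,ds')$$
is a nonnegative combination of the polynomials in (2). This proves (b) and (c) in that case.

Suppose $r(s)=1$. Part (b) follows from
$$\mathcal B\Pi_jW\le\mathcal B\widehat W\le\widehat W\le\Pi_jW+\eta.$$
For (c), put $\overline W(y)=\int W(s',y)Q_u(s,ds')$, so that $W(s,y)\ge\overline W(y-1)$. The difference to be bounded is
$$\sum_{y\in B_I}\rho(c-y)W(s,y)-\sum_{y\in B_I+1}\rho(c-y)\overline W(y-1).$$
By (2), its only term that may fail to be $\succeq0$ is $-\rho(c-a-4h-1)\overline W(a+4h)$. On $[a+1,a+h-1]$, the two affine factors of this kernel take values in $[0,h]$ and $[0,8h]$. Its Bernstein coefficients therefore lie between $0$ and $(8h^2)^D/Z\le2^{-D}\le\eta$. ∎

Each level now gives a barrier with one polynomial per cell. Coarse levels are small but inaccurate, and fine levels are accurate but large. The next theorem combines them.

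**Theorem 1 (Soundness and Completeness with a Compressed Counter).** *Consider any counter model. Let $\varepsilon\in(0,1)$ and $2^J>K\ge1$.*

1. *Every barrier satisfies $U\ge V$.*
2. *Some barrier satisfies $U\le V+\varepsilon$ everywhere and is represented at each state by $O(J^2/\varepsilon)$ patches of degree $O(J+\log(1/\varepsilon))$.*
3. *If the model is layered with $m<2^J$, such a barrier can be chosen so that its patches occupy $O(\varepsilon^{-1}(J+\log(1/\varepsilon))^4)$ bits at each state.*

*Proof.* Induction using (1) gives $U\ge\mathcal B^t\mathbf 1_{\mathcal G}$ for all $t$. At $c=0$ the right side is always $\mathbf 1_{\mathcal G}$. This proves the first claim.

For the others, put $\delta=\varepsilon/(2J)$ and $\eta=\varepsilon2^{-J-1}$, so that $\eta\le\delta/2$. We work on $0\le c<2^J$.

**Step 1: One barrier at each scale.** Define
$$U_0=V+\eta(c+1)+J\delta,$$
$$U_j=\Pi_jV^{[4\cdot2^j]}+\eta(c+1)+(J-j)\delta\qquad(1\le j\le J).$$
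By Lemma 2(a), for $0\le j\le J$,
$$V-\eta\le U_j-\eta(c+1)-(J-j)\delta\le V^{[8\cdot2^j]}.\tag{3}$$
In particular, $U_j\ge V\ge\mathbf 1_{\mathcal G}$. A step from $s$ lowers $\eta(c+1)$ by $\eta r(s)$, which pays for the error in Lemma 2(b). Hence every $U_j$ is a barrier.

**Step 2: The minimum over scales.** Let $U=\min_jU_j$. Since $\mathcal BU\le\mathcal BU_j\le U_j$ for every $j$, the function $U$ is a barrier. Moreover,
$$U\le U_0\le V+\eta2^J+J\delta=V+\varepsilon.$$

**Step 3: Few cells attain the minimum.** Fix $s$. Keep the single cell of level $J$. For $j<J$, keep a cell $I$ of level $j$ if $U_j(s,c)<U_{j+1}(s,c)$ for some $c\in I$. Attach to each kept cell the polynomial that $U_j(s,\cdot)$ equals there. At each $c$, the largest level attaining the minimum has its cell kept. So these patches represent $U$.

Suppose $I=\{a,\dots,a+h-1\}$ is kept, where $h=2^j$ and $j<J$. By (3), some $c\in I$ satisfies
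$$V^{[16h]}(s,c)-V(s,c)>\delta-\eta\ge\delta/2.$$
Thus $V(s,\cdot)$ varies by more than $\delta/2$ on $[a-16h,a+17h]$. Each interval between consecutive integers lies in at most $33$ of these windows, and the total variation of $V(s,\cdot)$ is at most one. So at most $66/\delta$ cells are kept at each level. This gives at most $1+132J^2/\varepsilon$ patches, each of degree at most $2D$.

**Step 4: Finite precision.** In a layered model, apply Steps 1–3 with $\varepsilon/2$. By (2), the Bernstein coefficients of each patch have magnitude $2^{O(D)}$. Let $\theta$ be the largest power of two not exceeding $\varepsilon2^{-J-4}$. Round these coefficients to multiples of $\theta$, and add $\theta(2(i+c)+1)$ to the patches in layer $i$. The resulting function $U'$ satisfies
$$U+2\theta(i+c)\le U'\le U+2\theta(i+c+1).$$
A step from outside layer $0$ lowers $i+c$, and the states of layer $0$ are absorbing. Hence $U'$ satisfies (1), and $U'\le V+\varepsilon$. Each patch needs $O(D^2)$ bits. ∎

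Theorem 1 and Lemma 1 give the following answer to Problem 1.

**Corollary 1.** *For every system of Section 2.1, both bounds in Problem 1 are certified by barriers of the following size.*

- *If $N=\infty$, they use $O(\varepsilon^{-1}\log^3(2k/\varepsilon))$ real coefficients per state.*
- *If $N<\infty$, they use $O(\min\{k,N+2-k\}\,\varepsilon^{-1}\log^4(2N/\varepsilon))$ bits per state.*

For the infinite-horizon lower bound, first choose $\gamma$ in Lemma 1(b) to lose at most $\varepsilon/2$. This choice depends on the system, but the size bound does not. The coefficients are measurable functions of the state, and we claim no further regularity.

**Remark 1 (Checking the barrier).** The inductive condition can be checked patch by patch. For a cell $I$ of level $j$, let $q_{s,I}$ be the polynomial of the smallest cell kept at $s$ in Step 3 that contains $I$. On a discarded cell, the next coarser barrier is no larger. Moving up the levels gives $U\le q_{s,I}\le U_j$ on $I$. Hence every kept patch satisfies
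$$q_{s,I}(c)\ge\int q_{s',I}(c-r(s))\,Q_u(s,ds')\qquad\text{whenever }c,\ c-r(s)\in I.$$
Together with the scalar inequality $q_{s,I}(a)\ge\mathcal BU(s,a)$ at each left endpoint $a\ge1$, these imply $U\ge\mathcal BU$. Each patch and input thus contributes one univariate polynomial inequality over an integer interval and one scalar inequality. This holds for continuous noise as well.

### 3.2 The Second Counter Cannot Be Compressed

The factor $m$ in Corollary 1 does not come from our choice of template. To show this, we allow arbitrary local conditions.

Fix $N<\infty$ and $k$. A *local rule* consists of a finite set $\Lambda$ of labels, a test, and an output map $\Lambda\to\mathbb R$. The test at a state may depend arbitrarily on:

- whether the state is safe, and whether it is in the target;
- the state's label;
- the law of the successor's label under each input.

A labelling is *valid* if the test passes at every state. Its output is that of the label of $X_0$.

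An upper-bound rule is *sound* if every valid labelling has output at least $\overline p$. It is *$\varepsilon$-complete* if every system has a valid labelling with output at most $\overline p+\varepsilon$. Lower-bound rules are defined symmetrically. Corollary 1 supplies such rules, where a label lists the patches of all layers.

**Theorem 2 (Size of Local Certificates).** *Let $0<\varepsilon<1/2$ and $m=\min\{k,N+2-k\}\ge4$. Every upper- or lower-bound local rule that is sound and $\varepsilon$-complete on finite Markov chains satisfies*
$$\log_2|\Lambda|\ge(1-H(\varepsilon))(m-2)-\log_2(m-1),$$
*where $H$ is the binary entropy function.*

*Proof.* **Step 1: A family of chains.** Put $M=m-2$. For $F,F'\subseteq\{1,\dots,M\}$ with $F\neq\emptyset$, define a chain $C(F,F')$ in which every state is safe.

The initial state is not a target. It chooses $l\in F$ uniformly and enters a path with $k-l$ target states and $N-k-l$ other states. All these paths lead to one non-target state $z$.

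From $z$, a single path runs through $M$ pairs of states and then into an absorbing state. Each pair contains exactly one target state. In pair $l$, the target state comes first exactly when $l\in F'$.

If branch $l$ is chosen, the first state of pair $l$ is reached at time $N$, after exactly $k-1$ visits. The success probability is therefore $|F\cap F'|/|F|$.

**Step 2: Gluing.** Consider an upper-bound rule. For every $F$ of size $\lfloor M/2\rfloor$, the chain $C(F,F^{\mathrm c})$ has success probability zero. Choose a valid labelling of it with output at most $\varepsilon$.

Suppose the labellings for $F_1$ and $F_2$ agree at $z$. Label $C(F_1,F_2^{\mathrm c})$ using the first labelling before $z$, and the second from $z$ onward. Every test sees the same data as in one of the two original chains, so this labelling is valid. Soundness gives $|F_1\setminus F_2|\le\varepsilon|F_1|$, and hence $|F_1\triangle F_2|\le\varepsilon M$.

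For a lower-bound rule, the chains $C(F,F)$ give the same conclusion.

**Step 3: Counting.** One label at $z$ serves at most $2^{H(\varepsilon)M}$ sets $F$, by the bound on the size of a Hamming ball. There are at least $2^M/(M+1)$ sets to serve. ∎

For fixed $\varepsilon<1/2$, the optimal certificate size is therefore $\min\{k,N+2-k\}$ bits per state, up to a factor polylogarithmic in $N$.

### 3.3 Nearly Linear Time and Polynomial Space

The proof of Theorem 1 starts from $V$, which an algorithm does not know. We find the relevant cells from coarse to fine, using the estimate at one scale to locate the steep regions at the next. The patches on those cells come from linear programs. We need estimates in every layer, so we restart these programs at dyadic layer indices. Their total length is then nearly linear, and each estimate passes through only logarithmically many restarts per scale.

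**Theorem 3 (Nearly Linear Time).** *Consider a layered model with at most $n$ states in each layer. Given $s_0$, $K\ge1$ and $\varepsilon\in(0,1)$, a randomized algorithm computes a number in $[V(s_0,K),V(s_0,K)+\varepsilon]$ in an expected*
$$m\cdot\operatorname{poly}\bigl(n,|\mathcal U|,\log(m+K),1/\varepsilon\bigr)$$
*arithmetic operations.*

*Consequently, for an $n$-state system and $N<\infty$, both bounds of Problem 1 can be computed in an expected*
$$\min\{k,N+2-k\}\cdot\operatorname{poly}(n,|\mathcal U|,\log N,1/\varepsilon)$$
*operations. For time-varying transition probabilities, the first factor is replaced by $N$.*

*Proof.* Let $J$ be least with $2^J>\max\{m,K\}$. Put
$$C=\{0,\dots,2^J-1\},\qquad\delta=1/\lceil3J^2/\varepsilon\rceil,\qquad\eta=\delta2^{-J-2},$$
and define $D$ as in Section 3.1.

An *$(\ell,\mu)$-estimate* at $s$ is a function $G:C\to\delta\mathbb Z\cap[0,1]$, monotone in the same direction as $V$, such that
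$$V(s,c)\le G(c)\le V^{[\ell]}(s,c)+\mu.$$
We store it by its at most $1/\delta$ jumps.

Call $c$ *settled* if all integers within distance $\ell$ of $c$ belong to $C$ and $G$ is constant on them. By monotonicity, $V^{[\ell]}(s,c\pm\ell)=V(s,c)$ for one of the two signs. Hence
$$V(s,c)\le G(c)\le V(s,c)+\mu\qquad\text{if }c\text{ is settled}.\tag{4}$$

For $j=J,\dots,1$, stage $j$ will compute $(\ell_j,\mu_j)$-estimates at all states, where
$$\ell_j=10J2^j,\qquad\mu_j=3J(J+1-j)\delta.$$
Fix a stage and put $h=2^j$.

**Step 1: Active cells.** Call a cell of level $j$ in $C$ *idle* at $s$ if all its points are settled by the estimate from stage $j+1$. Otherwise call it *active*. In stage $J$, the only cell is active.

For $j<J$, an active cell lies within distance $\ell_{j+1}=20Jh$ of a jump or of an end of $C$. So each state has $O(J/\delta)$ active cells.

**Step 2: Restarts.** Let $b(i)$ be the number of ones in the binary expansion of $i$. We process the layers in increasing order and compute in layer $i$ a
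$$\bigl(10b(i)h,\ \mu_{j+1}+3b(i)\delta\bigr)\text{-estimate}.\tag{5}$$
This suffices because $b(i)\le J$. In layer $0$ we use $V=\mathbf 1_{\mathcal G}$.

For $i\ge1$, obtain $i'$ by deleting the lowest binary one of $i$. Then $b(i')=b(i)-1$. Write $(\ell,\mu)$ for the parameters (5) of layer $i'$.

Consider the pairs $(s,I)$ with $s$ in layers $i',\dots,i$. A pair is *free* if $s$ lies above layer $i'$ and $I$ is active at $s$. All other pairs are *fixed*, and each receives a number $\kappa$:

- in layer $i'$, the maximum over $I$ of the estimate already computed in this stage;
- above layer $i'$, the constant value on $I$ of the estimate from stage $j+1$.

By (4) and (5), every fixed pair satisfies
$$V(s,c)\le\kappa\le V^{[\ell+h]}(s,c)+\mu\qquad(c\in I).\tag{6}$$

**Step 3: The linear program.** Give each free pair an unknown polynomial $q_{s,I}$ of degree at most $2D$. Give each fixed pair the known polynomial
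$$q_{s,I}=(\kappa-\mu)\,\Pi_I1+\mu+\eta.$$
At the integers of $I$ we have $1-\eta\le\Pi_I1\le1$. Since $\kappa-\mu\le1$, a fixed polynomial satisfies $q_{s,I}\ge\kappa\ge V$ there.

For every free pair, with $I=\{a,\dots,a+h-1\}$, and every input $u$, impose
$$q_{s,I}(c)-\sum_{s'}Q_u(s,s')\,q_{s',I}(c-r(s))\succeq0\quad\text{on }[a+r(s),a+h-1],\tag{7}$$
$$q_{s,I}(a)\ge\sum_{s'}Q_u(s,s')\,q_{s',I-h}(a-1)\quad\text{if }r(s)=1\text{ and }a>0,\tag{8}$$
$$q_{s,I}(0)\ge\mathbf 1_{\mathcal G}(s,0)\quad\text{if }a=0.\tag{9}$$
These constraints are linear. By induction on the sum of the layer index and the counter, every solution satisfies
$$q_{s,I}(c)\ge V(s,c)\qquad(c\in I).\tag{10}$$

**Step 4: An accurate solution with slack.** Let $W=V^{[\ell+5h]}$, and let $i(s)$ be the layer of $s$. For all pairs, define
$$q^*_{s,I}(c)=\Pi_IW(s,c)+\mu+2\eta\bigl(i(s)+c+1\bigr).$$
The last term falls by at least $2\eta$ in each step. Thus Lemma 2(c), (b) and (a) show, respectively, that the polynomials $q^*$ satisfy (7), (8) and (9). Every scalar inequality has slack at least $\eta$.

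For a fixed pair and $y\in B_I$, (6) gives $W(s,y)\ge\kappa-\mu$. By (2), $q^*_{s,I}-q_{s,I}\succeq0$. Replacing $q^*$ by the prescribed polynomials on the fixed pairs therefore only increases the slack. So the restriction of $q^*$ to the free pairs is a solution.

Since $2\eta(m+2^J)\le\delta$, Lemma 2(a) also gives
$$q^*_{s,I}(c)\le V^{[\ell+9h]}(s,c)+\mu+\delta\qquad(c\in I).\tag{11}$$

**Step 5: The new estimates.** For each free pair $(s,I)$ in layer $i$, let $c_I$ be the endpoint of $I$ at which $V(s,\cdot)$ is largest. The goal determines which endpoint this is. Minimize $q_{s,I}(c_I)$ subject to (7)–(9) and the box in Step 7, with additive accuracy $\delta$. Round the result up to a multiple of $\delta$ and assign it to all of $I$.

By (10) and (11), for every $c\in I$ the assigned number lies between $V(s,c)$ and $V^{[\ell+10h]}(s,c)+\mu+3\delta$.

On idle cells keep the previous value. Cap the resulting function at one, and replace it by its largest minorant that is monotone in the direction of $V$. It still dominates $V$, because $V$ is itself such a minorant. This establishes (5).

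**Step 6: Removing the last shift.** After stage $1$, each state has $O(J/\delta)$ unsettled points. Define $\widehat V$ by increasing layer and, within a layer, by increasing counter:

- in layer $0$ and at $c=0$, use $\mathbf 1_{\mathcal G}$;
- at the other settled points, use the estimate;
- at the remaining points, use $\mathcal B\widehat V$.

By (4) and induction, $V\le\widehat V\le V+\mu_1\le V+\varepsilon$. We output $\widehat V(s_0,K)$.

**Step 7: Running time.** Each layer contributes $\tau_1=O(n|\mathcal U|DJ/\delta)$ variables and inequalities to a program. Only the fixed pairs that occur in these inequalities are generated. The number $Z$ and the coefficients of $\Pi_I1$ are sums of polynomials over integer intervals, so they can be computed in $\operatorname{poly}(D)$ operations.

Use the Bernstein coefficients as variables, and add a slack variable to each inequality. The resulting matrix has full row rank. A row belonging to one layer involves only variables of that layer and the layer below. The rows of consecutive pairs of layers therefore form a path decomposition of width $O(\tau_1)$.

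By (2), the coefficients and slacks of the solution in Step 4 have magnitude $2^{O(D)}$. We confine the variables to a box of that order, chosen so that this solution is at distance at least $\eta$ from all coordinate bounds. Proposition 1 then solves each program in an expected $(i-i')\operatorname{poly}(\tau_1)$ operations.

There are $O(nJ/\delta)$ objectives per layer and $J$ stages. Finally, $\sum_{i\le m}(i-i')\le mJ$. This proves the bound.

The time-invariant consequence follows from Lemma 1(a). For time-varying dynamics, let layer $i$ be the state space at time $N+1-i$, take $r=\mathbf 1_{\mathcal T}$ outside layer $0$, and put $K=k$. ∎

The polynomial overhead in Theorem 3 is large. The improvement concerns the dependence on $N$ and $k$.

When $N$ and $k$ are binary, even a single layer of the dynamic programming table can have exponential size. A layer of a compressed barrier has polynomial size, and this yields a space bound.

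**Theorem 4 (Polynomial Space).** *Given a time-invariant finite-state system with rational transition probabilities, finite $N$ and $k$ in binary, and $1/\varepsilon$ in unary, both bounds of Problem 1 can be computed deterministically in polynomial space.*

*Proof.* Take either model of Lemma 1(a), with initial configuration $(s_0,K)$, and a rational threshold $\beta$. A nondeterministic machine guesses a barrier one layer at a time, within the bit bound of Theorem 1(3) for accuracy $\varepsilon/2$.

The conditions (1) for layer $i$ involve only layers $i$ and $i-1$. The machine checks them in exact arithmetic by looping over states, inputs and $c\in\{0,\dots,K\}$, and then discards layer $i-1$. It accepts if all checks pass and $U(s_0,K)\le\beta$. It uses polynomial space.

By Theorem 1, the machine cannot accept if $\beta<V(s_0,K)$, and it can accept if $\beta\ge V(s_0,K)+\varepsilon/2$. Savitch's theorem [18] makes the acceptance test deterministic in polynomial space. The least accepted nonnegative multiple of $\varepsilon/2$ lies in $[V(s_0,K),V(s_0,K)+\varepsilon]$. ∎

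Exact comparison of optimal values is EXPTIME-hard already for $k=1$ [9]. Unless PSPACE equals EXPTIME, approximating the general occupation-time problem is therefore easier than solving this special case exactly.

## 4 Illustrating Examples

Both examples have no inputs, $N=\infty$ and $k\ge2$. They show the roles of the two features of a patch, its interval and its degree.

**Example 1 (State-Dependent Breakpoints).** A non-target initial state moves to $1$ or to $3k$, each with probability $1/2$. The system then follows $X_{t+1}=X_t-1$. The states $1,\dots,3k$ are targets, and $0$ is unsafe. The probability of at least $k$ visits is $1/2$.

A dissipative barrier $v$ of [1, Theorem 1], with multiplier $\alpha\in(0,1)$ and zero drift, must satisfy $v(x)\ge\alpha^{-(x-1)}$ on the targets. Its bound is therefore at least
$$\tfrac12\bigl(\alpha^{k-1}+\alpha^{-2k}\bigr)\ge\alpha^{-(k+1)/2}\ge1.$$
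In contrast, put $U(x,c)=\mathbf 1_{\{c\le x\}}$ for $x\in\{0,\dots,3k\}$, and
$$U(X_0,c)=\tfrac12\mathbf 1_{\{c\le1\}}+\tfrac12\mathbf 1_{\{c\le3k\}}.$$
This is an exact barrier with at most two constant patches per state on $\{0,\dots,k\}$. Its breakpoint moves with the state.

**Example 2 (Positive Degree).** A single target state $x$ becomes unsafe with probability $1/k$ at each step. The probability of at least $k$ visits is $(1-1/k)^{k-1}\le1/2$.

Every barrier satisfies $U(x,1)\ge1$ and $U(x,c)\ge(1-1/k)U(x,c-1)$. A barrier with $M$ constant pieces thus has $U(x,k)\ge1-M/k$, so it needs $M\ge k/4$ pieces to reach error $1/4$.

Now put $U(x,0)=1$ and $U(\bot,c)=\mathbf 1_{\{c=0\}}$. For $1\le c\le k$, use the single patch
$$U(x,c)=\sum_{l=0}^{2d}\binom{c-1}{l}\Bigl(-\frac1k\Bigr)^l.$$
Pascal's identity gives, for $c\ge2$,
$$U(x,c)-\Bigl(1-\frac1k\Bigr)U(x,c-1)=k^{-2d-1}\binom{c-2}{2d}\ge0.$$
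So $U$ is a barrier. By the Bonferroni inequalities, its error is at most $1/(2d+1)!$ for every $k$.

## 5 Conclusion

A complete certificate for constrained occupation time needs only a polylogarithmic description of one counter. This holds for every measurable system with finitely many inputs. At infinite horizon, it removes the dependence on $k$ up to logarithms. At finite horizon, the smaller of the two quotas remains, and no complete local rule with finite labels can remove it. For finite-state systems, the same compression gives nearly linear time in that quota and, by a separate algorithm, polynomial space.

Our smoothing argument uses convexity, so it does not cover games in which a controller and an adversary both act. The algorithm approximates extremal probabilities but does not construct policies that attain them. Both extensions remain open, as does the choice of effective parametrizations of the coefficient functions on continuous state spaces.

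## References

1. B. Xue, P. Wang, C.-H. L. Ong. Quantitative verification of constrained occupation time for stochastic discrete-time systems. arXiv:2604.17902 (2026).
2. B. Xue, C.-H. L. Ong. Quantitative verification of finite-time constrained occupation measures for continuous-time stochastic systems. arXiv:2604.19014 (2026).
3. S. Prajna, A. Jadbabaie, G. J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. IEEE Trans. Automat. Control 52(8) (2007).
4. P. Wang, J. Bai, M. Zhang, C.-H. L. Ong. Quantitative verification of omega-regular properties in probabilistic programming. arXiv:2512.21596 (2025).
5. B. Xue. Sufficient and necessary barrier-like conditions for safety and reach-avoid verification of stochastic discrete-time systems. Automatica 187 (2026).
6. A. Abate, M. Giacobbe, S. Ichtchenko, D. Roy. Complete ω-regular supermartingale certificates. arXiv:2605.21134 (2026).
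7. E. M. Hahn, A. Hartmanns. Efficient algorithms for time- and cost-bounded probabilistic model checking. arXiv:1605.05551 (2016).
8. C. Haase, S. Kiefer. The odds of staying on budget. ICALP (2015).
9. N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, M. Shirmohammadi. On the complexity of value iteration. ICALP (2019). arXiv:1807.04920.
10. N. Halman, D. Klabjan, C.-L. Li, J. Orlin, D. Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. SIAM J. Discrete Math. 28(4) (2014).
11. R. Meka, D. Zuckerman. Pseudorandom generators for polynomial threshold functions. SIAM J. Comput. 42(3) (2013).
12. N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. Probab. Theory Related Fields 117 (2000).
13. M. Š. Birman, M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sb. 73 (1967).
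14. P. J. Schweitzer, A. Seidmann. Generalized polynomial approximations in Markovian decision processes. J. Math. Anal. Appl. 110 (1985).
15. S. Dong, Y. T. Lee, G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. STOC (2021).
16. J. L. Bentley, J. B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. J. Algorithms 1(4) (1980).
17. M. Göös, J. Suomela. Locally checkable proofs in distributed computing. Theory of Computing 12 (2016).
18. W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. J. Comput. System Sci. 4(2) (1970).
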